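# Distributed Ranking with Communications: A Short Approximation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang, Wang, and Zheng (2021) gave a learning rate in probability for distributed least squares ranking with communication (DLSRank-C). This paper derives that rate from one algebraic identity and one concentration lemma, quoting only McDiarmid's scalar inequality. The proof gives explicit constants, allows local samples of any sizes, and halves the exponent of the confidence factor.

## Introduction

Newton-type communication lets a distributed learner use many machines without losing statistical accuracy. It has been analyzed for quadratic objectives (Shamir, Srebro, and Zhang 2014), kernel ridge regression (Lin, Wang, and Zhou 2020), and robust kernel gradient descent (Meng, Mao, and Guo 2026). Chen et al. (2021) brought it to pairwise ranking. Their main result, Theorem 2, bounds the error of DLSRank-C after $l$ rounds.

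Their proof is the only one we know. It first obtains a rate without communication, then uses a resolvent identity to compare the iterates with the centralized estimator, and finally applies the first rate to that estimator. An error decomposition, an approximation bound, and three tail estimates for pairwise sums are imported from earlier work (Chen 2012; Kriukova, Pereverzyev, and Tkachenko 2016; Chen, Li, and Pan 2019).

Three observations shorten the argument. First, a sample enters the algorithm only through the covariance of the vector $(K_{\mathbf x},y)$, so one random quantity replaces three. Second, only the weighted average of this quantity over the machines matters, and the average can be concentrated directly. Third, when errors are measured from the population regularized solution, initialization and communication obey the same identity. The centralized estimator, the resolvent identity, and the preliminary rate are then unnecessary.

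The individual tools are known. Comparison with the population regularized solution follows Smale and Zhou (2007) and Chen (2012). Bounded differences were applied to covariance operators by Shawe-Taylor and Cristianini (2003) and Zwald and Blanchard (2005), and a centered version appears in (Lacroix et al. 2026). Error recursions around a population target are used in distributed sparse estimation (Wang et al. 2017; Zhang, Zhu, and Yang 2026). Our contribution is the reduction that makes these tools sufficient.

## Distributed Ranking with Communication

This section writes the algorithms of Chen et al. (2021) in terms of covariances.

### Distributed Least Squares Ranking (DLSRank)

Let $\rho$ be a probability measure on $\mathcal X\times[-M,M]$, with $\mathcal X\subset\mathbb R^p$ compact, and let $f_\rho(\mathbf x)=\mathbb E[y\mid\mathbf x]$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_{\mathbf x}=K(\mathbf x,\cdot)$ and $\kappa=\sup_{\mathbf x}K(\mathbf x,\mathbf x)$. A sample $D$ of $N$ independent draws from $\rho$ is split, by a fixed partition of the indices, into nonempty parts $D_1,\dots,D_m$. For a regularization parameter $\lambda>0$, put
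$$n_j=|D_j|,\qquad w_j=\frac{n_j^2}{\sum_k n_k^2},\qquad \mu=\frac\lambda2 .$$

The ranking integral operator on $\mathcal H_K$ is
$$L_Kf=\iint f(\mathbf x)(K_{\mathbf x}-K_{\mathbf x'})\,d\rho\,d\rho=\operatorname{Cov}_\rho(f(\mathbf x),K_{\mathbf x}).$$
For a sample $S$, let $\operatorname{Cov}_S$ denote covariance under its empirical measure, and set
$$L_{K,S}f=\operatorname{Cov}_S(f(\mathbf x),K_{\mathbf x}),\qquad b_S=\operatorname{Cov}_S(y,K_{\mathbf x}),\qquad A_S=L_{K,S}+\mu I .$$
Thus $b_D$ is the function denoted $S_D^TW_DY_D$ in (Chen et al. 2021). When $f_\rho\in\mathcal H_K$, its population counterpart is $b_\rho=\operatorname{Cov}_\rho(y,K_{\mathbf x})=L_Kf_\rho$. Covariance operators are positive, so $\|A_S^{-1}\|\le1/\mu$.

The regularized pairwise risk on $S$ equals $2\operatorname{Var}_S(y-f(\mathbf x))+\lambda\|f\|_K^2$. Its gradient is $4(A_Sf-b_S)$, and its minimizer is $A_S^{-1}b_S$. DLSRank averages the local minimizers:
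$$\bar f^{\,0}=\sum_{j=1}^m w_jA_{D_j}^{-1}b_{D_j}.\tag{1}$$

### Distributed Least Squares Ranking with Communication (DLSRank-C)

Starting from (1), DLSRank-C is the iteration
$$\bar f^{\,l}=\bar f^{\,l-1}-\sum_{j=1}^m w_jA_{D_j}^{-1}\big(A_D\bar f^{\,l-1}-b_D\big),\qquad l\ge1.\tag{2}$$

## Approximation Analysis

Suppose that $f_\rho\in\mathcal H_K$, and let $f_\lambda=(L_K+\mu I)^{-1}L_Kf_\rho$. Then $\|f_\lambda\|_K\le\|f_\rho\|_K$. We track the normalized errors
$$e_l=\|\bar f^{\,l}-f_\lambda\|_K/a,\qquad a=1+\|f_\rho\|_K .$$

Let $\Sigma_\rho$ and $\Sigma_S$ be the population and empirical covariance operators of $\xi=(K_{\mathbf x},y)\in\mathcal H_K\oplus\mathbb R$. Using the Hilbert–Schmidt norm, define
$$\Delta_S=\|\Sigma_S-\Sigma_\rho\|_{\rm HS},\qquad \bar\Delta=\sum_{j=1}^m w_j\Delta_{D_j}.$$
Our first lemma is deterministic.

**Lemma 1** *We have $\mu e_0\le\bar\Delta$ and, for $l\ge1$,*
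$$\mu e_l\le(\bar\Delta+\Delta_D)\,e_{l-1}+\Delta_D .$$

**Proof:** The $\mathcal H_K$-component of $\Sigma_S(f,s)$ is $\operatorname{Cov}_S(f(\mathbf x)+sy,K_{\mathbf x})=L_{K,S}f+sb_S$, and likewise for $\rho$. Put
$$\eta_S=b_S-A_Sf_\lambda=(b_S-b_\rho)-(L_{K,S}-L_K)f_\lambda .$$
Applying $\Sigma_S-\Sigma_\rho$ to $(f,0)$ and to $(-f_\lambda,1)$ gives
$$\|L_{K,S}-L_K\|\le\Delta_S,\qquad\|\eta_S\|_K\le a\Delta_S.\tag{3}$$
For every $f\in\mathcal H_K$, multiplication by $A_{D_j}$ verifies the identity
$$f-A_{D_j}^{-1}(A_Sf-b_S)-f_\lambda=A_{D_j}^{-1}\big[(L_{K,D_j}-L_{K,S})(f-f_\lambda)+\eta_S\big].\tag{4}$$
Average (4) with the weights $w_j$. For $S=D_j$, the left side becomes $\bar f^{\,0}-f_\lambda$ and the operator difference vanishes. For $S=D$ and $f=\bar f^{\,l-1}$, the left side becomes $\bar f^{\,l}-f_\lambda$ and the operator difference has norm at most $\Delta_{D_j}+\Delta_D$. Both claims follow from (3) and $\|A_{D_j}^{-1}\|\le1/\mu$. □

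We use the following inequality of McDiarmid (1989). Let $F$ be a real function of independent random variables that changes by at most $c_i$ when only the $i$-th variable is changed. Then, for $t>0$, with probability at least $1-e^{-t}$,
$$F\le\mathbb EF+\Big(\frac t2\sum_ic_i^2\Big)^{1/2}.$$
From now on, $B=4(\kappa+M^2)$, $0<\delta<1$, and $t=\log(2/\delta)$.

**Lemma 2** *For any fixed partition, $\bar\Delta\le7B\sqrt{tm/N}$ with confidence at least $1-\delta/2$.*

**Proof:** The vectors $v_i=\xi_i-\mathbb E\xi$ are independent and centered, and $\|v_i\|^2\le B$. If $S$ has $n$ points and $\bar v_S$ is the mean of its $v_i$, then
$$\Sigma_S-\Sigma_\rho=\frac1n\sum_{i\in S}(v_i\otimes v_i-\Sigma_\rho)-\bar v_S\otimes\bar v_S.\tag{5}$$
Since $\|u\otimes v\|_{\rm HS}=\|u\|\|v\|$ and variances of independent vectors add,
$$\mathbb E\Delta_S\le\big(\mathbb E\|v_1\|^4/n\big)^{1/2}+\mathbb E\|v_1\|^2/n\le 2B/\sqrt n .$$
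Replacing one observation moves the first term of (5) by at most $2B/n$. It moves $\bar v_S$ by at most $2\sqrt B/n$, and hence the second term by at most $4B/n$. An observation in $D_j$ therefore changes $\bar\Delta$ by at most $c_i=6Bw_j/n_j$.

By Cauchy–Schwarz, $\sum_jw_j/n_j=N/\sum_kn_k^2\le m/N$. As the weights sum to one,
$$\mathbb E\bar\Delta\le2B\sum_j\frac{w_j}{\sqrt{n_j}}\le2B\sqrt{\frac mN},\qquad \sum_ic_i^2=36B^2\sum_j\frac{w_j^2}{n_j}\le36B^2\frac mN .$$
McDiarmid's inequality gives $\bar\Delta\le(2+\sqrt{18t})B\sqrt{m/N}$ with the stated confidence. Finally, $2+\sqrt{18t}\le7\sqrt t$ because $t\ge\log2$. □

The two lemmas yield Theorem 2 of Chen et al. (2021).

**Theorem 1** *Let $f_\rho=L_K^rg$ with $g\in\mathcal H_K$ and $0<r\le1$, and let $\lambda=N^{-\frac1{2r+2}}$. With confidence at least $1-\delta$, simultaneously for all $l\ge0$,*
$$\|\bar f^{\,l}-f_\rho\|_K\le C\,(\log(2/\delta))^{l+1}\max\Big\{\big(m^{\frac12}N^{-\frac r{2r+2}}\big)^{l+1},\,N^{-\frac r{2r+2}}\Big\},\tag{6}$$
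*where $C=(1+\|f_\rho\|_K+\|g\|_K)\,c^{\,l+1}$ and $c=112B+2$.*

**Proof:** Put $\tau=56B\sqrt t$, $\varepsilon=\tau\lambda^r$, and $q=\sqrt m\,\varepsilon\ge\varepsilon$. Apply Lemma 2 to the given partition and to the partition with the single part $D$. Since $N^{-1/2}=\lambda^{r+1}$, with confidence at least $1-\delta$ we have
$$\bar\Delta\le\mu q/4,\qquad\Delta_D\le\mu\varepsilon/4 .$$
On this event, Lemma 1 gives $e_0\le q$ and
$$e_l\le\tfrac12(qe_{l-1}+\varepsilon)\le\max\{qe_{l-1},\varepsilon\}.$$
Hence $e_l$ is at most the largest of $q^{l+1}$ and the numbers $q^k\varepsilon$ with $0\le k<l$. Each $q^k\varepsilon$ is at most $\varepsilon$ if $q\le1$, and at most $q^{l+1}$ if $q>1$. Therefore
$$e_l\le\max\{q^{l+1},\varepsilon\}.\tag{7}$$

Next, $f_\rho-f_\lambda=\mu(L_K+\mu I)^{-1}L_K^rg$. For $s\ge0$ we have $\mu^{1-r}s^r\le s+\mu$, so the spectral theorem gives $\|f_\rho-f_\lambda\|_K\le\mu^r\|g\|_K$. Together with (7), this yields
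$$\|\bar f^{\,l}-f_\rho\|_K\le a\max\big\{(\tau\sqrt m\,\lambda^r)^{l+1},\,\tau\lambda^r\big\}+\|g\|_K\lambda^r.\tag{8}$$
As $t>1/2$, we have $\max\{1,\tau\}\le ct$, and (6) follows. □

**Remark 1** *The confidence factor in (8) is of order $(\log(2/\delta))^{(l+1)/2}$, the square root of that in (6). The original proof takes $n_j=N/m$, which is not needed here. It also uses single-machine tail estimates on all machines at once, and justifying this by a union bound would put $m$ inside the logarithm. Lemma 2 avoids that loss.*

**Remark 2** *The constant $C$ is independent of $N$, $m$, $\lambda$, and $\delta$. Chen et al. (2021) list only $\kappa$, $M$, and $\lambda$ as its arguments, but their proof also absorbs $\|g\|_K$ and an $l$-th power. Dependence on the target and on $l$ cannot be removed.*

*To see this, take $K(x,x')=xx'$ on $[-1,1]$, so that $\mathcal H_K\cong\mathbb R$. Let $y=\pm1$ with equal probabilities, and let $x=\sigma y$ with $0<\sigma\le1$. Then $\kappa=M=1$, $L_K=\sigma^2$, and $f_\rho=1/\sigma$.*

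- *For $N=m=1$, all iterates vanish, and the error $1/\sigma$ is arbitrarily large.*
- *For $\sigma=1$ and $N=m=2$, the two labels differ with probability $1/2$. In that case (2) gives $\bar f^{\,l}=(1-(-2/\lambda)^l)/(1+\mu)$. At $\delta=1/3$, the right side of (6) is $C((\log6)/\lambda)^{l+1}$. Since $\log6<2$, the constant must grow geometrically in $l$.*

*At high confidence the dependence on $l$ does disappear: if $t\ge\max\{1,(56B)^2\}$, the last line of the proof holds with $c=1$.*

## Training Flow for DLSRank-C

The proof for iteration (2) is complete. The training flow in (Chen et al. 2021), however, replaces the full gradient by the weighted average of the local gradients. The two differ in general, because the average omits pairs lying on different machines. Zhang, Zhu, and Yang (2026) make the same point for another pairwise loss. Our argument does not use the fixed point of (2), so it also covers this version for the equal sample sizes considered in the original proof.

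**Theorem 2** *Suppose that $n_j=N/m$ for all $j$. Theorem 1 remains true, with the same constant, when $A_D$ and $b_D$ in (2) are replaced by $\frac1m\sum_jA_{D_j}$ and $\frac1m\sum_jb_{D_j}$.*

**Proof:** The change amounts to replacing $\Sigma_D$ by $\Sigma_*=\frac1m\sum_j\Sigma_{D_j}$. Thus Lemma 1 holds with $\Delta_*=\|\Sigma_*-\Sigma_\rho\|_{\rm HS}$ in place of $\Delta_D$. Averaging (5) over the machines gives
$$\Sigma_*-\Sigma_\rho=\frac1N\sum_{i\in D}(v_i\otimes v_i-\Sigma_\rho)-\frac1m\sum_j\bar v_{D_j}\otimes\bar v_{D_j}.$$
As in Lemma 2, $\mathbb E\Delta_*\le B/\sqrt N+Bm/N$, and one observation changes $\Delta_*$ by at most $6B/N$. With $h=\max\{N^{-1/2},m/N\}$, McDiarmid's inequality gives $\Delta_*\le7B\sqrt t\,h$ with confidence at least $1-\delta/2$.

Keep $q=\tau\theta$, where $\theta=\sqrt m\,\lambda^r$, and now take $\varepsilon=\tau h/\lambda$. Since $h\le\sqrt{m/N}=\lambda\theta$, we still have $\varepsilon\le q$, so (7) holds with confidence at least $1-\delta$. If $\theta\le1$, then $h/\lambda=\max\{\lambda^r,\lambda\theta^2\}=\lambda^r$. If $\theta>1$, then $h/\lambda\le\theta\le\theta^{l+1}$. In both cases $\varepsilon\le\tau\max\{\theta^{l+1},\lambda^r\}$, and (6) follows as before. □

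## Conclusion

The learning rate of DLSRank-C follows from identity (4) and the concentration of one averaged covariance deviation. No earlier estimate from ranking theory is required. The argument covers arbitrary partitions for the full-gradient iteration and balanced partitions for its averaged-gradient implementation.

## References

Chen, H. 2012. The convergence rate of a regularized ranking algorithm. *Journal of Approximation Theory* 164: 1513–1519.

Chen, H.; Li, H.; and Pan, Z. 2019. Error analysis of distributed least squares ranking. *Neurocomputing* 361: 222–228.

Chen, H.; Wang, Y.; Wang, Y.; and Zheng, F. 2021. Distributed ranking with communications: Approximation analysis and applications. *Proceedings of the AAAI Conference on Artificial Intelligence* 35(8): 7037–7045.

Kriukova, G.; Pereverzyev, S. V.; and Tkachenko, P. 2016. On the convergence rate and some applications of regularized ranking algorithms. *Journal of Complexity* 33: 14–29.

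Lacroix, P.; Michel, B.; Picard, F.; and Rivoirard, V. 2026. Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153.

Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *Journal of Machine Learning Research* 21: 1–38.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Meng, J.-Y.; Mao, Y.; and Guo, Z.-C. 2026. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *International Conference on Machine Learning*. arXiv:1312.7853.

Shawe-Taylor, J.; and Cristianini, N. 2003. Estimating the moments of a random vector with applications. In *Proceedings of GRETSI*.

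Smale, S.; and Zhou, D.-X. 2007. Learning theory estimates via integral operators and their approximations. *Constructive Approximation* 26: 153–172.

Wang, J.; Kolar, M.; Srebro, N.; and Zhang, T. 2017. Efficient distributed learning with sparsity. In *International Conference on Machine Learning*. arXiv:1605.07991.

Zhang, W.; Zhu, L.; and Yang, S. 2026. Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zwald, L.; and Blanchard, G. 2005. On the convergence of eigenspaces in kernel principal component analysis. In *Advances in Neural Information Processing Systems*, 1649–1656.
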